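# Sharp worst-case rates for the self-adaptive Tseng method with a fixed point constraint in 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the speed of Jolaoso's self-adaptive Tseng method for finding a common solution of a monotone variational inequality and a fixed point problem for a relatively nonexpansive mapping. The space is smooth, 2-uniformly convex and of dimension at least two, and the line search parameter is below its convexity constant. For Lipschitz operators and relaxation parameters bounded away from 0 and 1, we determine the worst-case residual up to constant factors, in every such space and for every anchoring sequence. In particular, a rate valid for all normalized problems requires uniform smoothness. In $L_p$, $1<p<2$, we also treat $\nu$-Hölder operators with $2-p<\nu\le1$, for which the best order after $N$ iterations is $N^{-(p+\nu-2)/p}$. For Lipschitz operators, these barriers are overcome by letting the relaxation parameters tend slowly to 1. The method then converges strongly without uniform smoothness, and suitable parameters give residual $O(N^{-1/4})$ in general and $O(N^{-p/4})$ in $L_p$.

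**Keywords:** variational inequality, relatively nonexpansive mapping, Tseng's method, lower bound, modulus of smoothness

**MSC 2020:** 65K15, 47J25, 46B20, 90C60

## 1 Introduction

Let $E$ be a real Banach space, $C\subset E$ a nonempty closed convex set, $A:E\to E^*$ a monotone operator and $S:E\to E$ a mapping. We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ satisfying $\langle Ax,v-x\rangle\ge0$ for all $v\in C$, and consider the problem

$$\text{find } x^*\in\Gamma:=\mathrm{VI}(C,A)\cap\mathrm{Fix}(S).\tag{1.1}$$

Many methods for (1.1) alternate an extragradient step [1,2] with a relaxed step of $S$. In 2-uniformly convex and uniformly smooth spaces, Shehu [3] studied Tseng's method for the variational inequality, and Chidume and Nnakwe [4] combined a subgradient extragradient step with a relatively nonexpansive mapping. Jolaoso [5] combined Tseng's step and an Armijo rule with a Halpern–Mann step of the kind used in [6]. The resulting method, recalled as Algorithm 3.2, has anchoring parameters $\beta_n$ and relaxation parameters $\delta_n$, the latter bounded away from 0 and 1. The paper [5] compares the choices $\beta_n=(n+1)^{-s}$ numerically, but gives no rate.

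Rates are known for the two halves of (1.1). For variational inequalities with Lipschitz operators in Euclidean spaces, the extragradient method has residual $O(N^{-1/2})$ [7], and slowly rotating skew operators show that this is sharp [8]. Averaged mirror-prox iterates have dual gap $O(1/N)$, whatever the modulus of smoothness of the prox function [9]. The closest upper bounds to ours are those of Dang and Lan [10], who treat Hölder operators when the prox function has a Lipschitz gradient. That assumption fails for the squared norm of $L_p$, $p<2$. For fixed point problems, effective bounds for Bregman-type iterations appear in [11], and optimal Halpern bounds for mappings that are Lipschitz in norm appear in [12]. To our knowledge, matching bounds for the coupled iteration have not been obtained.

We prove the following results for smooth 2-uniformly convex spaces of dimension at least two, with a sufficiently small line search parameter. Here $R_N$ is the worst case, over normalized problems, of the best residual in $N$ iterations. The number $T_N\le N$ is determined by $\{\beta_n\}$, and $T_N\asymp N^s$ when $\beta_n=(n+1)^{-s}$, $0<s\le1$.

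1. For Lipschitz operators and $\{\delta_n\}$ as in [5],
$$R_N\asymp\frac1{T_N\,\rho_E^{-1}(1/T_N)},$$
where $\rho_E$ is the modulus of smoothness (Theorem 3.7). The lower bound uses only a skew operator of rank two and the generalized projection onto a hyperplane.
2. In $L_p$, $1<p<2$, with the same $\{\delta_n\}$, we obtain matching bounds for every concave modulus of continuity $\omega$ such that $\omega(t)/t^{2-p}$ is nondecreasing and tends to 0 at 0 (Theorem 3.9).
3. For Lipschitz operators, letting $\delta_n\to1$ slowly gives strong convergence and a polynomial rate without uniform smoothness. In every $L_p$, $1<p<2$, a suitable choice is faster in the worst case than every choice permitted in [5] (Theorems 3.11 and 3.12).

The lower bounds rest on the following mechanism. An extragradient step along a nearly flat part of the dual sphere makes almost no progress. Successive steps would eventually leave the flat part, but the fixed point step keeps bringing the iterate back.

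## 2 Preliminaries

Throughout, $E$ is smooth and 2-uniformly convex, and $\dim E\ge2$. The normalized duality mapping $J:E\to E^*$ is then a bijection, and $J^{-1}$ is the derivative of $\frac12\|\cdot\|^2$ on $E^*$. Put
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2\ge(\|x\|-\|y\|)^2.$$
We fix $c\in(0,1]$ for which the first inequality in
$$c\|x-y\|^2\le\phi(x,y)\le c^{-1}\|Jx-Jy\|^2\tag{2.1}$$
holds. Such a constant exists by 2-uniform convexity [13]. The second inequality follows from the first and $\phi(x,y)+\phi(y,x)=2\langle Jx-Jy,x-y\rangle$. Direct expansion gives
$$\phi(v,x)=\phi(v,y)+\phi(y,x)+2\langle Jy-Jx,v-y\rangle.\tag{2.2}$$
Consequently, if $Jw=\lambda Jx+(1-\lambda)Jy$, then
$$\phi(v,w)=\lambda[\phi(v,x)-\phi(w,x)]+(1-\lambda)[\phi(v,y)-\phi(w,y)].\tag{2.3}$$

The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ over $C$. A mapping $S$ with a fixed point is *relatively nonexpansive* if

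- $\phi(v,Sx)\le\phi(v,x)$ for all $v\in\mathrm{Fix}(S)$ and $x\in E$;
- $x_n\rightharpoonup x$ and $\|x_n-Sx_n\|\to0$ imply $Sx=x$.

**Lemma 2.1.** [14,15] *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle Jx-Jy,y-v\rangle\ge0$ for all $v\in C$. The mapping $\Pi_C$ is relatively nonexpansive. The fixed point set of any relatively nonexpansive mapping is closed and convex.*

We also use Minty's lemma: for continuous monotone $A$, a point $x\in C$ belongs to $\mathrm{VI}(C,A)$ if and only if $\langle Av,x-v\rangle\le0$ for all $v\in C$.

The modulus of smoothness is
$$\rho(t)=\rho_E(t)=\sup\Big\{\tfrac12(\|x+th\|+\|x-th\|)-1:\ \|x\|=\|h\|=1\Big\},$$
and $E$ is uniformly smooth if $\rho(t)/t\to0$ as $t\to0$. The notation $L_p$ includes $\ell_p$ and $\ell_p^d$ with $d\ge2$, and $q=p/(p-1)$.

**Lemma 2.2.** [16; 17, Section 1.e] *The function $\rho$ is convex, and $\sqrt{1+t^2}-1\le\rho(t)\le t$. There is an absolute constant $L_0$ such that $\rho(t)/t^2\le L_0\rho(s)/s^2$ for $0<s\le t$. In $L_p$, $1<p\le2$, the ratio $\rho(t)/t^p$ is bounded above and away from zero on $(0,2]$.*

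In particular, $\rho$ is continuous and strictly increasing, and $t^2\le4\rho(t)$ on $[0,2]$.

**Lemma 2.3.** *For $M\ge1$ there is $K_M$, depending only on $M$, such that for $\|y\|\le M$, $\|h\|\le2$, $x\in E$ and $0<t\le2$,*
$$\phi(y+h,y)\le K_M\rho(\|h\|),\qquad 2t\|Jx-Jy\|\le\phi(y,x)+K_M\rho(t).$$

*Proof.* The first bound is clear for $y=0$. Otherwise let $a_\pm=\|y\pm h\|-\|y\|$. Then
$$\phi(y+h,y)+\phi(y-h,y)=2\|y\|(a_++a_-)+a_+^2+a_-^2\le4\|y\|^2\rho\Big(\frac{\|h\|}{\|y\|}\Big)+2\|h\|^2.$$
By Lemma 2.2, this is at most $(4L_0M^2+8)\rho(\|h\|)$. For the second bound, take $v=y+h$ in (2.2), use $\phi(v,x)\ge0$, and take the supremum over $\|h\|=t$. $\square$

The next lemma rests on the refinement of Young's inequality used by Aldaz [18].

**Lemma 2.4.** *Let $E=L_p$, $1<p\le2$, and let $v_0,\dots,v_k$ have norm at most $M$. Then, with $K$ depending only on $p$ and $M$,*
$$\|Jv_0-Jv_k\|^{q/2}\le K\sum_{j=1}^k\min\{\phi(v_j,v_{j-1}),\phi(v_{j-1},v_j)\}^{1/2}.$$

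*Proof.* Put $Ux=|Jx|^{q/2}\operatorname{sgn}x\in L_2$. For unit vectors $x,y$, write $\xi=|Uy|$ and $\zeta=|Ux|$. Then
$$\tfrac12\phi(y,x)=\int\Big(\frac{\xi^2}p+\frac{\zeta^2}q-\operatorname{sgn}(xy)\,\xi^{2/p}\zeta^{2/q}\Big).$$
The weighted AM–GM inequality gives $\xi^{2/p}\zeta^{2/q}\le(1-2/q)\xi^2+(2/q)\xi\zeta$. So the integrand is at least $(\xi-\zeta)^2/q$ where $xy>0$. Elsewhere it is at least $(\xi+\zeta)^2/(2q)$. Hence $\|Ux-Uy\|_2^2\le q\,\phi(y,x)$.

For $a,b\in[0,M]$ we have $\phi(by,ax)=(a-b)^2+ab\,\phi(y,x)$. Since $q\ge2$,
$$\|U(ax)-U(by)\|_2\le|a^{q/2}-b^{q/2}|+\min\{a,b\}^{q/2}\|Ux-Uy\|_2\le K\phi(by,ax)^{1/2}.$$
Finally, $|Jv_0-Jv_k|^{q/2}\le2^{q/2-1}|Uv_0-Uv_k|$ pointwise. The triangle inequality in $L_2$ completes the proof. $\square$

## 3 Main results

A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is nondecreasing and subadditive, and $\omega(t)/t$ is nonincreasing. Every uniformly continuous operator on $E$ satisfies the estimate in (A2) below for some modulus.

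**Assumption 3.1.**

- (A1) $C\subset E$ is nonempty, closed and convex.
- (A2) $A:E\to E^*$ is monotone, and $\|Ax-Ay\|\le\omega(\|x-y\|)$ for a modulus $\omega$.
- (A3) $S:E\to E$ is relatively nonexpansive, and $\Gamma\ne\emptyset$.
- (A4) $\gamma>0$, $l\in(0,1)$, $\mu\in(0,c)$, $\beta_n\in[0,1)$, $\delta_n\in(0,1)$, and $\underline\delta:=\inf_n\delta_n>0$.
- (A5) $\bar\delta:=\sup_n\delta_n<1$.

Conditions (A1)–(A4) are always in force, while (A5) is assumed only where stated. The analysis in [5] also uses a smallness condition on $\mu$, after its equation (3.16). None of our proofs relies on the results of [5].

**Algorithm 3.2.** [5] Choose $x_1\in E$. Given $x_n$, proceed as follows.

*Step 1.* Write $y(\alpha)=\Pi_CJ^{-1}(Jx_n-\alpha Ax_n)$. Let $\alpha_n$ be the first of the numbers $\alpha=\gamma,\gamma l,\gamma l^2,\dots$ such that
$$\alpha\|Ax_n-Ay(\alpha)\|\le\mu\|x_n-y(\alpha)\|,\tag{3.1}$$
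and put $y_n=y(\alpha_n)$.

*Step 2.* Define $z_n$, $w_n$ and $x_{n+1}$ by
$$\begin{aligned}Jz_n&=Jy_n-\alpha_n(Ay_n-Ax_n),\\ Jw_n&=\delta_nJz_n+(1-\delta_n)JSz_n,\\ Jx_{n+1}&=\beta_nJx_1+(1-\beta_n)Jw_n.\end{aligned}$$

**Definition 3.3.** For $y\in C$, let
$$G(y)=\sup\{\langle Ay,y-v\rangle:\ v\in C,\ \|v-y\|\le1\}.$$
This gap vanishes exactly on $\mathrm{VI}(C,A)$, and equals $\|Ay\|$ when $C=E$. The *residual* at iteration $n$ is
$$r_n=\max\{G(y_n),\ \|y_n-z_n\|,\ \|z_n-Sz_n\|\}.$$
A problem $(C,A,S,x_1)$ is *normalized* if $\|x_1\|\le1$ and $\Gamma$ meets the closed unit ball. For fixed $E$, $\omega$ and parameters, put
$$R_N(\omega)=\sup\ \min_{n\le N}r_n,$$
where the supremum is over all normalized problems satisfying (A1)–(A3). We write $R_N$ when $\omega(t)=t$.

The anchoring sequence enters the bounds through
$$\sigma_1=1,\qquad\sigma_{n+1}=1+(1-\beta_n)\sigma_n,\qquad T_N=\max_{n\le N}\sigma_n\in[1,N].$$
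We also put
$$\tau_N=\rho^{-1}(1/T_N)<2,\qquad\Psi(t)=\frac{\omega(t)\rho(t)}{t^2}.$$

The letter $K$ denotes a positive constant that may change from line to line. Such constants, and those implicit in $\asymp$, may depend on $c,\gamma,l,\mu,\underline\delta$, on $\bar\delta$ when (A5) is assumed, and on $p,\omega$ in statements about $L_p$. They do not depend on $N$ or $\{\beta_n\}$. For a problem that is not normalized, they may also depend on its data.

We first check the line search.

**Lemma 3.4.** *The function $\alpha\mapsto\phi(y(\alpha),x_n)$ is nondecreasing. If $A$ is $L$-Lipschitz, the line search terminates and $\alpha_n\ge\min\{\gamma,l\mu/L\}$. It also terminates if $\Psi(0+)=0$.*

*Proof.* The point $y(\alpha)$ minimizes $\alpha^{-1}\phi(\cdot,x_n)+2\langle Ax_n,\cdot\rangle$ over $C$. Adding the minimality inequalities for two values of $\alpha$ gives the first assertion. The second holds because every $\alpha\le\mu/L$ satisfies (3.1).

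Suppose that $\Psi(0+)=0$ and that every trial is rejected. The trial points are bounded, and $t_\alpha=\|x_n-y(\alpha)\|$ satisfies $0<\mu t_\alpha<\alpha\omega(t_\alpha)$. Thus $t_\alpha\to0$ and $x_n\in C$. By Lemma 2.3,
$$\|Jx_n-Jy(\alpha)\|/\alpha=O(\Psi(t_\alpha))\to0.$$
Passing to the limit in Lemma 2.1 shows that $x_n\in\mathrm{VI}(C,A)$. But then $y(\gamma)=x_n$, so the first trial is accepted, a contradiction. $\square$

Next we record the standard descent estimates in the form that we need. Fix $x^*\in\Gamma$, with $\|x^*\|\le1$ when estimating $R_N(\omega)$. Put $s_n=\phi(x^*,x_n)$, $\chi=1-\mu^2/c^2>0$ and
$$\Delta_n=\chi\,\phi(y_n,x_n)+\delta_n\phi(w_n,z_n)+(1-\delta_n)\phi(w_n,Sz_n).$$

**Lemma 3.5.** *Suppose that the line searches terminate. Then $\Delta_n\le s_n\le s_1$, the points $x_n,y_n,z_n,Sz_n,w_n$ have norm at most $K$, and $\phi(y_n,z_n)\le\phi(y_n,x_n)$. Moreover,*
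$$\alpha_n\langle Ay_n,y_n-v\rangle\le\langle Jx_n-Jz_n,y_n-v\rangle\qquad(v\in C),\tag{3.2}$$
$$s_{n+1}\le(1-\beta_n)(s_n-\Delta_n)+\beta_n\big(s_1-\phi(x_{n+1},x_1)\big),\tag{3.3}$$
$$c\,\delta_n(1-\delta_n)\|z_n-Sz_n\|^2\le\Delta_n,\tag{3.4}$$
$$\phi(y_n,x_n)+\phi(y_n,z_n)+\phi(w_n,z_n)+\phi(x_{n+1},w_n)\le K(\Delta_n+\beta_n^2),\tag{3.5}$$
$$\min_{n\le N}\Delta_n\le s_1/T_N.\tag{3.6}$$

*Proof.* Since $Jx_n-Jz_n=(Jx_n-\alpha_nAx_n-Jy_n)+\alpha_nAy_n$, Lemma 2.1 gives (3.2). For $v=x^*$, the left side of (3.2) is nonnegative by monotonicity. Hence (2.2) yields
$$\phi(x^*,z_n)\le s_n-\phi(y_n,x_n)+\phi(y_n,z_n).$$
By (2.1) and (3.1), $\phi(y_n,z_n)\le(\mu/c)^2\phi(y_n,x_n)$. Now (2.3) and relative nonexpansiveness give $0\le\phi(x^*,w_n)\le s_n-\Delta_n$. A second application of (2.3) gives (3.3). It follows inductively that $s_n\le s_1$, and the norm bounds follow.

Inequality (3.4) follows from (2.1) and $\delta a^2+(1-\delta)b^2\ge\delta(1-\delta)(a+b)^2$. For (3.5), use the definition of $\Delta_n$, together with (2.1) and $\|Jx_{n+1}-Jw_n\|\le K\beta_n$.

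Finally, let $d_n=s_1-s_n+\Delta_n\le s_1$. Then $d_1=\Delta_1$, and (3.3) gives $d_{n+1}\ge(1-\beta_n)d_n+\Delta_{n+1}$. Therefore $d_n\ge\sigma_n\min_{k\le n}\Delta_k$, which proves (3.6). $\square$

**Theorem 3.6.** *Assume (A5), and suppose that $\omega(t)=t$ or $\Psi(0+)=0$. Then*
$$R_N(\omega)\le K\sup_{0<t\le\tau_N}\Psi(t).$$

*Proof.* For a normalized problem $s_1\le4$, so some $n\le N$ has $\Delta_n\le4\rho(\tau_N)$. By Lemma 3.5 and $\tau_N^2\le4\rho(\tau_N)$,
$$\|y_n-z_n\|+\|z_n-Sz_n\|\le K\rho(\tau_N)^{1/2}\le K\rho(\tau_N)/\tau_N\le K\Psi(\tau_N).$$

It remains to bound $G(y_n)$, which is zero if $y_n=x_n$. Otherwise let $M\ge1$ be the norm bound from Lemma 3.5, and put $K_1=\max\{K_M,4/\chi\}$. There is $t\in(0,\tau_N]$ with $\phi(y_n,x_n)=K_1\rho(t)$. Applying Lemma 2.3 twice, we get
$$\|Jx_n-Jz_n\|\le\|Jx_n-Jy_n\|+\|Jz_n-Jy_n\|\le2K_1\rho(t)/t.\tag{3.7}$$

If $\alpha_n=\gamma$, then $1/\alpha_n\le\omega(t)/(\gamma t)$. If not, the trial point $y'=y(\alpha_n/l)$ was rejected. Lemma 3.4 gives $\phi(y',x_n)\ge K_1\rho(t)$, so $t':=\|y'-x_n\|\ge t$ by Lemma 2.3. The rejection implies
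$$\frac1{\alpha_n}<\frac{\omega(t')}{l\mu t'}\le\frac{\omega(t)}{l\mu t}.$$
In both cases, (3.2) and (3.7) give $G(y_n)\le\|Jx_n-Jz_n\|/\alpha_n\le K\Psi(t)$. $\square$

Our lower bounds use the following configuration. Let $f,g\in E^*$ be unit functionals such that $x_1:=J^{-1}g\in\ker f$. For $\varepsilon>0$ and a function $F:E\to\mathbb R$ with $F(0)=0$, take
$$C=E,\qquad S=\Pi_{\ker f},\qquad Ax=F(x)f-\varepsilon f(x)g.\tag{3.8}$$
Then $0\in\Gamma$. Write $P(a,b)=J^{-1}(ag-bf)$. By Lemma 2.1, $SP(a,b)=ax_1=P(a,0)$. Since $C=E$, we have $Jz_n=Jx_n-\alpha_nAy_n$. Therefore $x_n=P(a_n,b_n)$, where $a_1=1$, $b_1=0$, and
$$\begin{aligned}y_n&=P\big(a_n+\alpha_n\varepsilon f(x_n),\ b_n+\alpha_nF(x_n)\big),\\ z_n&=P\big(a_n+\alpha_n\varepsilon f(y_n),\ b_n+\alpha_nF(y_n)\big),\\ 1-a_{n+1}&=(1-\beta_n)\big(1-a_n-\alpha_n\varepsilon f(y_n)\big),\\ b_{n+1}&=(1-\beta_n)\delta_n\big(b_n+\alpha_nF(y_n)\big).\end{aligned}\tag{3.9}$$

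**Theorem 3.7.** *Assume (A5). Then, for all $N\ge1$,*
$$R_N\asymp\frac{\rho(\tau_N)}{\tau_N}=\frac1{T_N\,\rho^{-1}(1/T_N)}.$$
*For each $N$, the lower bound is attained with $C=E$, a linear skew operator $A$ of rank two, and the generalized projection $S$ onto a hyperplane. For this problem, the lower bound holds for $G$ on the whole convex hull of $\{x_n,y_n,z_n:n\le N\}$.*

*Proof.* The upper bound is Theorem 3.6, since $\rho(t)/t$ is nondecreasing. For the lower bound, put
$$\lambda=\frac1{16T_N},\qquad t=\frac{\tau_N}{32},\qquad\eta=\frac{\rho(t)}t.$$
Lemma 2.2 gives $\rho(2t)\le\lambda$ and $\rho(\tau_N)/(32L_0\tau_N)\le\eta\le1$.

*Step 1: a nearly flat segment.* Choose unit vectors $x,h$ with $\|x+th\|+\|x-th\|\ge2+\rho(t)$. Let $u,v$ be unit functionals norming $x+th$ and $x-th$, respectively, and put $D=2-\|u+v\|\ge0$. Then
$$t\|u-v\|\ge\rho(t)+D.$$
On the other hand, the definition of $\rho$ gives $\|u+v\|+2t\|u-v\|\le2+2\rho(2t)$. It follows that $\|u-v\|\ge\eta$ and $D\le2\rho(2t)\le2\lambda$.

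Let $g_0$ have least norm on the segment $[u,v]$. Since $\|u\|=\|v\|$, it has least norm on the whole line through $u$ and $v$. We may suppose that $\|g_0-v\|\ge\|g_0-u\|$. The midpoint of $[u,v]$ has norm at least $1-\lambda$, and it is a convex combination of $g_0$ and $v$ with weight at least $1/2$ on $g_0$. Hence $\|g_0\|\ge1-2\lambda$. Set
$$g=\frac{g_0}{\|g_0\|},\qquad f=\frac{g_0-v}{\|g_0-v\|},\qquad Q(b)=\tfrac12\|g-bf\|^2.$$
The convex function $Q$ is minimized at 0, and $Q'(b)=-f(P(1,b))$. Thus $J^{-1}g\in\ker f$. Since $\|g_0-v\|\ge\eta/2$,
$$Q(\eta/2)\le\tfrac12(1-2\lambda)^{-2}\le\tfrac12+3\lambda.$$
For $0\le b\le\eta/4$, convexity now gives $0\le Q'(b)\le12\lambda/\eta$. Also $g(P(1,b))=2Q(b)-bQ'(b)\in[1/2,2]$. By homogeneity,
$$-\frac{12\lambda}\eta\le f(P(a,b))\le0,\qquad\frac14\le g(P(a,b))\le2\qquad\Big(\tfrac12\le a\le1,\ 0\le b\le\tfrac\eta8\Big).\tag{3.10}$$

*Step 2: the iterates stay in this region.* Use (3.8) with $F=\varepsilon g$ and
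$$\varepsilon=\eta\min\Big\{\frac12,\ \frac\mu{2\gamma},\ \frac{1-\bar\delta}{16\gamma}\Big\}.$$
Then $A$ is skew and $\|A\|\le2\varepsilon\le\min\{1,\mu/\gamma\}$. The problem is normalized, and $\alpha_n=\gamma$ for all $n$. At every point $x$ covered by (3.10),
$$-\lambda\le\gamma\varepsilon f(x)\le0,\qquad0\le\gamma F(x)\le(1-\bar\delta)\eta/8.\tag{3.11}$$
We claim that, for $n\le N$,
$$0\le1-a_n\le\lambda(\sigma_n-1),\qquad0\le b_n\le\bar\delta\eta/8.$$
This holds for $n=1$. If it holds for $n$, then $x_n$ is covered by (3.10). Since $\lambda\sigma_n\le1/16$, formulas (3.9) and (3.11) show that $y_n$, and then $z_n$, are covered too. They also give
$$0\le1-a_{n+1}\le(1-\beta_n)\lambda\sigma_n=\lambda(\sigma_{n+1}-1),\qquad0\le b_{n+1}\le\bar\delta\eta/8.$$
This proves the claim.

*Step 3: the residual.* For scalars $a,b$, evaluation at $x_1$ gives $\|af+bg\|\ge|b|$. Also $\|af+bg\|\ge|a|-|b|$, so $\|af+bg\|\ge|a|/2$. Every point $y$ in the stated convex hull has $g(y)\ge1/4$. Hence $G(y)=\|Ay\|\ge\varepsilon/8$, as required. $\square$

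**Corollary 3.8.** *Assume (A5) and $\beta_n\to0$. Then $R_N\to0$ if and only if $E$ is uniformly smooth.*

*Proof.* If $\{\sigma_n\}$ were bounded, then $\sigma_{n+1}-\sigma_n=1-\beta_n\sigma_n\to1$, which is impossible. So $T_N\to\infty$ and $\tau_N\to0$. Apply Theorem 3.7 and the monotonicity of $\rho(t)/t$. $\square$

For non-Lipschitz operators, the line search causes a further loss. In $L_p$ we determine it up to constants.

**Theorem 3.9.** *Let $E=L_p$, $1<p<2$, and assume (A5). Suppose that $\Phi(t):=\omega(t)t^{p-2}$ is nondecreasing and $\Phi(0+)=0$. Then the line search terminates, and*
$$R_N(\omega)\asymp\Phi\big(T_N^{-1/p}\big).$$

*Proof.* By Lemma 2.2, $\Psi\asymp\Phi$ on $(0,2]$ and $\tau_N\asymp T_N^{-1/p}$. Concavity of $\omega$ gives
$$\Phi(kt)\le k^{p-1}\Phi(t)\qquad(k\ge1).\tag{3.12}$$
Termination and the upper bound therefore follow from Lemma 3.4 and Theorem 3.6.

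For the lower bound, let $e_1,e_2$ be disjointly supported unit vectors, and put $g=Je_1$, $f=Je_2$. For a small $\lambda>0$, set
$$d=\frac{1+\bar\delta}2,\qquad\kappa=\frac{(1-d)(1-d^{2-p})}{32},\qquad B=\Big(\frac\lambda{T_N}\Big)^{1/q},\qquad\varepsilon=\kappa\,\Phi(B^{q-1}).$$
In this proof, $o(1)$ refers to $\lambda\to0$, uniformly in $N$, $n\le N$ and $\{\beta_n\}$. In particular $B=o(1)$ and $\varepsilon=o(1)$. Use (3.8) with
$$F(x)=\varepsilon g(x)-\tfrac12\,\omega\big(\max\{-f(x),0\}\big).$$
The operator $A$ is the sum of a skew operator and a monotone one. It satisfies (A2) once $\varepsilon\le1/4$.

For $a>0$ and $b\ge0$,
$$P(a,b)=(a^q+b^q)^{(2-q)/q}\big(a^{q-1}e_1-b^{q-1}e_2\big).$$
Thus, if $x=P(a,b)$ with $a=1+o(1)$ and $0\le b=o(1)$, then
$$g(x)=a+O(b^q),\qquad f(x)=-(1+o(1))\,b^{q-1}.\tag{3.13}$$
If in addition $b\le B$, then
$$F(x)=(1+o(1))\,\varepsilon,\tag{3.14}$$
because $\omega(2B^{q-1})\le2\omega(B^{q-1})=2B^{q-2}\varepsilon/\kappa$ and $q>2$.

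For small $\lambda$, we prove by induction on $n\le N$ that
$$0\le1-a_n\le4B^q(\sigma_n-1),\qquad0\le b_n\le dB.\tag{3.15}$$
This is clear for $n=1$. Assume it for $n$, so that $a_n=1+o(1)$. A trial step $\alpha\le\gamma$ produces $y=P(a',b')$, where
$$a'=a_n+\alpha\varepsilon f(x_n)=1+o(1),\qquad b'=b_n+\alpha F(x_n)=o(1).$$

*Every trial with $b'>B$ is rejected.* Indeed, in that case $b_n\le db'$. Put $t=(b')^{q-1}$. By (3.13), (3.14) and $d^{q-1}<d$, for small $\lambda$ we have
$$\alpha\ge\frac{(1-d)b'}{2\varepsilon},\qquad\|x_n-y\|\le2t,\qquad|f(x_n)|\le d\,|f(y)|,\qquad|f(y)|\ge\frac t2.$$
Since $\Phi$ is nondecreasing, $\omega(|f(x_n)|)\le d^{2-p}\omega(|f(y)|)$. Also $\omega(|f(y)|)\ge\omega(t)/2$. Therefore
$$\|Ax_n-Ay\|\ge\tfrac14(1-d^{2-p})\,\omega(t)-2\varepsilon\|x_n-y\|.$$
Using $b'=t^{p-1}$ and $t>B^{q-1}$, we obtain
$$\frac{\alpha\|Ax_n-Ay\|}{\|x_n-y\|}\ge\frac{2\kappa\,\Phi(t)}\varepsilon-2\gamma\varepsilon\ge2-o(1)>\mu.$$

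The accepted step thus satisfies $b_n+\alpha_nF(x_n)\le B$. In particular, (3.14) applies to $y_n$. We get $\alpha_n\varepsilon\le2B$ and
$$-4B^q\le\alpha_n\varepsilon f(y_n)\le0,\qquad0\le b_n+\alpha_nF(y_n)\le(1+o(1))B.$$
Since $\bar\delta<d$, formula (3.9) gives (3.15) for $n+1$.

Now fix $\lambda$ small enough for these estimates. For every $n\le N$, by (3.12) and (3.14),
$$G(y_n)\ge\langle Ay_n,e_2\rangle=F(y_n)\ge\frac\varepsilon2\ge\frac\kappa2\,\lambda^{1/q}\,\Phi\big(T_N^{-1/p}\big).\qquad\square$$

Both lower bounds use (A5). When $\delta_n$ is close to 1, the dual displacements $Jx_n-Jz_n$ almost telescope. The next lemma allows us to exploit this.

**Lemma 3.10.** *Let $A$ be $L$-Lipschitz, let $W$ be a set of $m$ consecutive indices, and put $D_W=\max_{n,k\in W}\|y_n-y_k\|$. Then some $k\in W$ satisfies*
$$G(y_k)\le K\Big(D_W+\frac1m\Big\|\sum_{n\in W}(Jx_n-Jz_n)\Big\|\Big),$$
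*where $K$ may depend on $L$.*

*Proof.* Choose $k\in W$ minimizing $\langle Ax^*,y_k\rangle$, and let $v\in C$ with $\|v-y_k\|\le1$. For $n\in W$, the difference $\langle Ay_n,y_n-v\rangle-\langle Ay_k,y_k-v\rangle$ equals
$$\langle Ay_n-Ay_k,y_n-v\rangle+\langle Ay_k-Ax^*,y_n-y_k\rangle+\langle Ax^*,y_n-y_k\rangle,$$
which is at least $-KD_W$. By (3.2) and boundedness,
$$\alpha_n\langle Ay_k,y_k-v\rangle\le\langle Jx_n-Jz_n,y_k-v\rangle+KD_W.$$
Sum over $W$ and use the lower bound on $\alpha_n$ from Lemma 3.4. $\square$

For $W=\{i,\dots,i+m-1\}$, Step 2 of the algorithm gives
$$\Big\|\sum_{n\in W}(Jx_n-Jz_n)\Big\|\le\|Jx_i-Jx_{i+m}\|+\sum_{n\in W}\big(K\beta_n+(1-\delta_n)\|JSz_n-Jz_n\|\big).\tag{3.16}$$

In the next two theorems, $E$ need not be uniformly smooth. The selection of indices in the first proof is a variant of Maingé's argument [19].

**Theorem 3.11.** *Let $A$ be Lipschitz continuous. Suppose that $\beta_n>0$ and*
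$$\sum_n\beta_n=\infty,\qquad\delta_n\to1,\qquad\frac{\beta_n}{1-\delta_n}\to0.$$
*Then $\{x_n\}$ converges strongly to $\Pi_\Gamma x_1$.*

*Proof.* The set $\Gamma$ is closed and convex. Take $x^*=\Pi_\Gamma x_1$. By (3.3),
$$s_{n+1}\le(1-\beta_n)s_n+\beta_nu_n,\qquad u_n:=s_1-\phi(x_{n+1},x_1)-\frac{1-\beta_n}{\beta_n}\Delta_n.$$
Suppose that $\bar s=\limsup s_n>0$. We claim that there are $n_j\to\infty$ with
$$s_{n_j+1}\to\bar s,\qquad u_{n_j}\ge\bar s/4.\tag{3.17}$$
Otherwise there are $s'\in(\bar s/2,\bar s)$ and $n_0$ such that, for $n\ge n_0$, the inequality $s_{n+1}>s'$ implies $u_n<\bar s/4$, and hence $s_n>s'$. Since $s_{n+1}>s'$ infinitely often, backward induction gives $s_n>s'$ for all $n\ge n_0$. Then $s_{n+1}\le s_n-\beta_n\bar s/4$ for these $n$, contradicting $\sum\beta_n=\infty$.

By (3.17), $\Delta_{n_j}=O(\beta_{n_j})$, so (3.4) gives $\|z_{n_j}-Sz_{n_j}\|\to0$. Pass to a subsequence with $y_{n_j}\rightharpoonup\bar x\in C$. By (3.5), $z_{n_j}$ and $x_{n_j+1}$ have the same weak limit. Hence $\bar x\in\mathrm{Fix}(S)$. Weak lower semicontinuity and (3.17) give
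$$\phi(\bar x,x_1)\le\phi(x^*,x_1)-\bar s/4.\tag{3.18}$$

It remains to show that $\bar x\in\mathrm{VI}(C,A)$. From (3.3),
$$s_{n+1}\le s_n-\Delta_n+\beta_ns_1.\tag{3.19}$$
As $\bar s$ is the upper limit, induction on $i\ge0$ shows that $s_{n_j-i}\to\bar s$ and $\Delta_{n_j-i}\to0$. Fix $m$ and take $W_j=\{n_j-m+1,\dots,n_j\}$. Then $D_{W_j}\to0$ by (3.5). Lemma 3.10 and (3.16) provide $k_j\in W_j$ with $y_{k_j}\rightharpoonup\bar x$ and $\limsup_jG(y_{k_j})\le K/m$. For $v\in C$,
$$\langle Av,y_{k_j}-v\rangle\le\langle Ay_{k_j},y_{k_j}-v\rangle\le\max\{1,\|y_{k_j}-v\|\}\,G(y_{k_j}).$$
Letting $j\to\infty$ and then $m\to\infty$ gives $\langle Av,\bar x-v\rangle\le0$. By Minty's lemma $\bar x\in\Gamma$, so (3.18) contradicts the definition of $x^*$. Thus $s_n\to0$, and $x_n\to x^*$ by (2.1). $\square$

**Theorem 3.12.** *Let $\beta_n=1/(n+1)$ and $\delta_n=1-(n+1)^{-a}$.*

*(i) If $a=1/4$, then $R_N\le KN^{-1/4}$, where $K$ depends only on $c,\gamma,l,\mu$.*

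*(ii) If $E=L_p$, $1<p<2$, and $a=(2-p)/4$, then $R_N\le KN^{-p/4}$.*

*Both choices satisfy the parameter conditions of Theorem 3.11.*

*Proof.* The last assertion is immediate. Since $r_1\le K$, we may assume $N\ge4$. Put $m=\lceil N^a\rceil$ and $\varepsilon=m/\sqrt N\le1$. By (3.19), $\sum_{N/2<n\le N}\Delta_n\le2s_1\le8$. This range contains at least $N/(4m)$ disjoint sets of $m$ consecutive indices. One of them, $W=\{i,\dots,i+m-1\}$, has $\sum_{n\in W}\Delta_n\le32m/N$. On $W$ we have $1-\delta_n\asymp1/m$. Consequently,
$$\sum_{n\in W}\big(\Delta_n^{1/2}+\beta_n\big)\le K\varepsilon,\qquad\max_{n\in W}\frac{\Delta_n}{1-\delta_n}\le K\varepsilon^2.\tag{3.20}$$
By (3.4) and (3.5), $D_W\le K\varepsilon$, and $\|y_n-z_n\|+\|z_n-Sz_n\|\le K\varepsilon$ for every $n\in W$.

The right side of (3.16) is at most $K$. So Lemma 3.10 gives $k\in W$ with $r_k\le K(\varepsilon+1/m)$. This proves (i).

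In $L_p$, apply Lemma 2.4 to the chain $x_i,y_i,z_i,w_i,x_{i+1},\dots,x_{i+m}$. By (3.5) and (3.20), $\|Jx_i-Jx_{i+m}\|\le K\varepsilon^{2/q}$. The same lemma gives, for $n\in W$,
$$\|JSz_n-Jz_n\|=\delta_n^{-1}\|JSz_n-Jw_n\|\le K\phi(w_n,Sz_n)^{1/q}\le K\varepsilon^{2/q}.$$
The right side of (3.16) is therefore at most $K\varepsilon^{2/q}$, and $r_k\le K(\varepsilon+\varepsilon^{2/q}/m)$. For $a=(2-p)/4$, both terms have order $N^{-p/4}$. $\square$

## 4 Examples

**Example 4.1.** Take $\beta_n=(n+1)^{-s}$, $0<s\le1$, the family tested in [5]. Induction gives $n^s/2\le\sigma_n\le n^s$, so $T_N\asymp N^s$. Let $E=L_p$, $1<p<2$, and $\omega(t)=t+t^\nu$ with $2-p<\nu\le1$. Under (A5), Theorem 3.9 gives
$$R_N(\omega)\asymp N^{-s(p+\nu-2)/p}.$$
In Table 1 of [5], smaller values of $s$ needed fewer iterations. In the worst case the ranking is the opposite. Since $T_N\le N$ always, no anchoring sequence improves on the order attained at $s=1$.

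For Lipschitz operators, that order is $N^{-(p-1)/p}$. Theorem 3.12(ii) improves it for every $1<p<2$, because
$$\frac p4-\frac{p-1}p=\frac{(2-p)^2}{4p}>0.$$

**Example 4.2.** The problems in Theorems 3.7 and 3.9 depend on $N$. In $\ell_p$, $1<p\le2$, under (A5), there is a single normalized problem with a 1-Lipschitz linear operator such that
$$G(y_n)\ge\frac{T_n^{-1/q}}{K\log(2T_n)}\qquad\text{for every }n.\tag{4.1}$$

Split the coordinates into one single coordinate and a sequence of pairs, indexed by $k\ge1$. Let $\pi_k=1/(2k+2)$. Choose $Jx_1$ to have single coordinate $1/2$ and $k$th pair $(\pi_k,0)$, so that $\|x_1\|\le1$. Take $C=E$. Let $A$ vanish on the single coordinate and act on the $k$th pair by
$$(\xi,\zeta)\mapsto\kappa\,2^{-k}\pi_k^{2-q}(-\zeta,\xi).$$
Fix $\kappa>0$ so small that $\|A\|\le\min\{1,\mu/\gamma\}$ and $\gamma\kappa2^{q-2}\le1-\bar\delta$. Let $S$ be the generalized projection onto the subspace where the second entry of every pair is zero. By Lemma 2.1, $JSx$ is obtained from $Jx$ by setting these entries to zero.

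We have $\alpha_n=\gamma$. Lemma 3.5 with $x^*=0$ gives $\|x_n\|\le1$, and hence $\|y_n\|\le2$. The single coordinate of $Jx_n$ and $Jy_n$ always equals $1/2$. So for $x\in\{x_n,y_n\}$, the number $\Lambda=\|x\|^{2-q}$ lies in $[2^{2-q},2^{q-2}]$. If the $k$th pair of $Jx$ is $\pi_k(a,-b)$ with $a,b\ge0$, then the $k$th pair of $Ax$ is
$$\kappa\,2^{-k}\Lambda\,\pi_k\,(b^{q-1},a^{q-1}).$$
When $a\le1$ and $b\le2^{-k}$, subtracting $\gamma Ax$ from a dual vector therefore lowers its coefficient $a$ by at most $2^{-kq}$, and raises its coefficient $b$ by at most $(1-\bar\delta)2^{-k}$.

Given $n$, take the least $k$ with $2^{kq}\ge2T_n$. The induction in Step 2 of Theorem 3.7 shows that, for $j\le n$, the $k$th pair of $Jx_j$ satisfies
$$0\le1-a\le2^{-kq}(\sigma_j-1),\qquad0\le b\le\bar\delta\,2^{-k}.$$
Hence the $k$th pair of $Jy_n$ has $a\ge1/2$. It follows that $\|Ay_n\|\ge2^{-k}\pi_k/K$, which is (4.1).

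**Example 4.3.** Let $E$ be the $\ell_2$-sum over $k\ge1$ of the planes $\mathbb R^2$ with norms $(\|\cdot\|_2^2+\|\cdot\|_{1+1/k}^2)^{1/2}$. This space is smooth, and it is 2-uniformly convex with $c=1/3$. It is not uniformly smooth, because these norms converge to a nonsmooth norm. By Theorem 3.7, $\inf_NR_N>0$ for every parameter choice satisfying (A5). With the parameters of Theorem 3.12(i), the same algorithm has $R_N=O(N^{-1/4})$.

**Remark 4.4.**

(1) The dependence on the modulus of smoothness comes from the coupling in (1.1). Take $\beta_n=1/(n+1)$ and a normalized problem with $\omega(t)=t$. If $S$ is the identity, then $\{\delta_n\}$ plays no role, and Theorem 3.12(i) gives best residual $O(N^{-1/4})$. If $A=0$ and (A5) holds, Lemma 3.5 gives $O(N^{-1/2})$. Neither bound involves $\rho$.

(2) When $C=E$, Tseng's step coincides with the extragradient and subgradient extragradient steps. Taking $\beta_n=0$, the lower bound of Theorem 3.7 therefore applies also to the method of [4], as stated in [5, (1.3)], with $T_N=N$.

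(3) For skew $A$ we have $\langle Av,y-v\rangle=\langle Ay,y-v\rangle$. Theorem 3.7 thus also bounds from below the dual gap of any average $y$ of the iterates, taken over the unit ball around $y$. The ergodic rate of [9] does not survive a fixed point step satisfying (A5).

## 5 Conclusion

For $\mu<c$ and relaxation parameters bounded away from 0 and 1, we have determined the worst-case residual of Algorithm 3.2 up to constant factors. This covers Lipschitz operators in every smooth 2-uniformly convex space of dimension at least two, and the moduli of continuity of Theorem 3.9 in $L_p$, $1<p<2$. For Lipschitz operators, slowly removing the weight of the fixed point step gives strong convergence and a uniform rate without uniform smoothness.

The lower bounds concern this iteration and those in Remark 4.4(2), and are not bounds for arbitrary algorithms. We do not claim that the exponents in Theorem 3.12 are optimal, or that Theorem 3.6 is sharp beyond the cases treated above.
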